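# The Price of Not Waiting: A Linear Worst-Case Tradeoff between Expected Delay and Influence under Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial-feedback model of Yuan and Tang, a seed may be chosen while earlier cascades are still running. The guarantees of their greedy policies rise to $1-1/e$ as the policies wait longer. We ask how much more any policy, even one with unlimited computation, can obtain for a given delay. Consider independent cascades, unit costs, a budget $B$, and $n$-node networks in which the outcome of a cascade is known after $d\ge2$ slots, so that delay $Bd$ suffices for the optimum. For fixed $d$ and $x\in(0,1]$, we prove that the best worst-case ratio with expected delay $xBd$, over networks with $\ln n\le B/\ln^2B$, tends to exactly $1-(1-x)/e$ as $B\to\infty$. In this regime, no policy has a better guarantee than a coin flip between a fast greedy policy and the fully sequential optimum. Hard deadlines are more expensive. Shortening a long batch policy by a small fraction $\delta$ costs a worst-case fraction $\delta-O(\delta^{3/2})$ of its influence, compared with $\delta/e$ on the line above.

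## 1. Introduction

Influence maximization was posed by Domingos and Richardson (2001) and cast as a discrete optimization problem by Kempe et al. (2003), who select all seeds in advance. Golovin and Krause (2011) studied the opposite extreme, in which each cascade is watched to its end before the next seed is chosen. The second approach reaches more users, but it takes far longer.

Yuan and Tang (2016) connected the two by letting a policy act in any slot of the diffusion. Under unit costs, their $\alpha$-Greedy policy has ratio $\alpha(1-e^{-1/\alpha})$, and their $\beta$-Greedy policy has ratio about $1-e^{-\beta}$. The parameters $\alpha,\beta\le1$ are meant to trade delay against influence. However, the guarantees are not expressed in terms of the delay, and they stop at $1-1/e$, whereas a patient policy can be optimal. This leaves open what a given amount of waiting can buy.

We answer this question for large budgets. Costs are uniform, computation is unrestricted, and the outcome of a cascade is known after $d\ge2$ slots, with $d$ fixed.

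- **Expected delay.** On networks with $\ln n\le B/\ln^2B$, the best ratio that can be guaranteed with expected delay $xBd$ tends to $1-(1-x)/e$ for every $x\in(0,1]$. We also determine the tradeoff when the expected number of seeds differs from $B$ (Theorems 1 and 2, Corollary 1).
- **Hard deadline.** A policy that seeds once every $d$ slots, up to slot $rd$, can always be shortened by a fraction $\delta$ at a relative loss of at most $\delta+1/(r+1)$. For $\delta\le1/4$, a loss arbitrarily close to $\delta-4\delta^{3/2}$ can be unavoidable (Theorems 3 and 4).

The main contribution is the family of networks behind both lower bounds. These bounds hold for all randomized partial-feedback policies and use no complexity assumption. In these networks the budget is polylogarithmic in $n$.

### 1.1 Related Work

Earlier results on the value of feedback fall into two groups.

The first group compares zero feedback with full feedback. Chen and Peng (2019) showed that this adaptivity gap is at least $e/(e-1)$. De Azevedo and Hennebelle (2026) raised the bound to $(3+\sqrt5)/2$ and proved an upper bound of $O(\log n/\log\log n)$. These results concern policies that never wait.

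The second group allows a limited number of batches. The closest work is that of Esfandiari et al. (2021), who obtain ratio $1-1/e-\varepsilon$ in $O_\varepsilon(\log n\log B)$ batches for monotone adaptive submodular objectives; see also Tang and Yuan (2021). Section 4 uses a version of their result, and we claim no novelty for that ingredient. Their lower bound of $\Omega(\log n)$ batches is for a general objective, not for cascades. We know of no earlier lower bound for cascades against policies that wait a constant fraction of the full time. Tong et al. (2020) study a different kind of deadline, after which activations no longer count.

Our proofs borrow several ideas. Trees in which each outcome points to the next useful item appear in the stochastic cover lower bounds of Agarwal et al. (2019) and Ghuge et al. (2021). Letting one choice act in many coverage gadgets comes from Feige (1998). The multi-scale layout in Lemma 5 is in the spirit of depth-robust graphs (Erdős et al. 1975). Running a policy on simulated outcomes is standard in stochastic probing (Gupta et al. 2017).

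## 2. Network Model and Diffusion Process

### 2.1 Independent Cascade Model

A network is a directed graph $G=(V,E)$ with $n$ nodes. Each edge $(u,v)$ is *live* independently with a known probability $p_{uv}\in(0,1]$, and is called *random* if $p_{uv}<1$. Any node may be selected as a seed, once, at unit cost. The *spread* of a seed set is the number of nodes reachable from it along live edges.

### 2.2 The Feedback Model

Time runs in slots $0,1,2,\dots$. A seed is active from the slot in which it is selected. If a node becomes active in slot $t$, the states of all its outgoing edges are observed at the start of slot $t+1$, and the heads of the live ones become active. The *final realization* of a seed set consists of the states of all edges whose tails it eventually activates.

**Definition 1 (Depth).** The depth of a network is the least positive integer $d$ such that every simple path ending at the tail of a random edge has at most $d-1$ edges.

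Thus $d$ slots after the latest selection, every random edge of the final realization has been observed, and the final realization is known.

## 3. Problem Formulation

**Definition 2 (Policy and Delay).** A policy $\pi$ selects any number of seeds in each slot, using its observations and private coins. Let $S$ be its final seed set and $f(\pi)$ its expected spread. Its *delay* $T$ is the slot of its last selection, or $0$ if there is none. It has *budget* $B$ if $|S|\le B$ always, and *deadline* $t$ if $T\le t$ always. A *batch policy* selects seeds only in slots $0,d,2d,\dots$.

Let $\pi^*$ maximize $f$ among policies with budget $B$, and put $\mathrm{OPT}=f(\pi^*)$. The final realization of the earlier seeds determines every intermediate observation about them, so waiting loses nothing. We may therefore take $\pi^*$ to select one seed every $d$ slots. Its delay is less than $Bd$.

We seek the best ratio $f(\pi)/\mathrm{OPT}$ that can be guaranteed subject to
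$$\mathbb E[T]\le xBd,\qquad \mathbb E|S|\le sB. \tag{1}$$
The answer will be $\rho(x,s)=1-h(x,s)$, where for $x,s\ge0$
$$h(x,s)=\sup_{z\ge0}e^{-z}\bigl(1-s+z(1-x)\bigr)=\begin{cases}(1-x)\,e^{-(s-x)/(1-x)}&\text{if }x<\min\{s,1\},\\ \max\{1-s,0\}&\text{otherwise.}\end{cases} \tag{2}$$
The second form follows by differentiating in $z$. The first shows that $h$ is convex, and that it is nonincreasing and 1-Lipschitz in each argument. For $x\le1$ we have $\rho(x,1)=1-(1-x)/e$.

We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$.

## 4. Mixed Greedy Policy

### 4.1 Policy Description

For $A\subseteq V$, let $I_A(v)$ be the expected spread of $v$ in $G-A$, with $I_A(v)=0$ for $v\in A$. This quantity is nonincreasing in $A$. Let $\Delta_v(S;\psi)$ be the expected increase in spread from adding $v$ to $S$, given observations $\psi$.

> **Algorithm 1: Threshold Greedy.** Input: a budget $B'$ and $\eta\in(0,1/4)$.
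>
> 1. Set $S=A=\emptyset$ and $\theta=\theta_0=\max_vI_\emptyset(v)$, with $\psi$ empty.
> 2. While $|S|<B'$ and $\theta>\eta\theta_0/B$:
>    - If $\max_vI_A(v)\le(1-\eta)\theta$, replace $\theta$ by $(1-\eta)\theta$.
>    - Otherwise form a batch: while $|S|<B'$ and some $v$ has $\Delta_v(S;\psi)\ge(1-2\eta)\theta$, add $v$ to $S$. Then wait $d$ slots, and update the final realization $\psi$ of $S$ and its active set $A$.

If $x<\min\{s,1\}$, the *mixed policy* runs $\pi^*$ with probability $x$. With the remaining probability it runs Algorithm 1 with $B'=\lfloor B(s-x)/(1-x)\rfloor$. For other $(x,s)$, it runs $\pi^*$ with probability $\min\{s,1\}$ and otherwise selects nothing.

### 4.2 Performance Analysis

We first bound the spread and the delay of Algorithm 1. Throughout its run, $\max_vI_A(v)\le\theta$.

**Lemma 1.** Algorithm 1 has expected spread at least $(1-3\eta)(1-e^{-B'/B})\,\mathrm{OPT}$.

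*Proof:* Let $A^*$ be the set activated by $\pi^*$. If $\pi^*$ is run after $\psi$ has been seen, each of its seeds $v$ has conditional expected gain $I_{A'}(v)\le\theta$ for some $A'\supseteq A$. Hence $\mathbb E[\,|A^*|\mid\psi]\le|A|+B\theta$, as in Golovin and Krause (2011).

Let $F_j$ be the expected spread of the first $j$ seeds, or of all seeds if there are fewer. For $j<B'$, consider the moment at which the algorithm either selects seed $j+1$ or stops without it. The conditional expected gain is at least $(1-2\eta)(\theta-\eta\theta_0/B)$ in both cases. At that moment $\mathbb E|A|\le F_j$. Since $\theta_0\le\mathrm{OPT}$,
$$F_{j+1}-F_j\ge\frac{1-2\eta}{B}\bigl((1-\eta)\mathrm{OPT}-F_j\bigr).$$
Therefore $F_{B'}\ge(1-\eta)(1-e^{-(1-2\eta)B'/B})\,\mathrm{OPT}$. The claim follows from the concavity of $1-e^{-z}$. $\Box$

**Lemma 2.** Algorithm 1 has expected delay at most $Rd$, where
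$$R=\bigl(1+\eta^{-1}\ln(B/\eta)\bigr)\bigl(1+\eta^{-1}(1+\ln n)\bigr).$$

*Proof:* The first factor bounds the number of thresholds used. Fix one threshold $\theta$, and call $v$ *high* if $I_A(v)>(1-\eta)\theta$. A batch is formed only when a high node exists, and no node becomes high while $\theta$ is fixed.

Suppose a batch does not exhaust the budget. The new value of $I_A(v)$ then has conditional mean $\Delta_v(S;\psi)<(1-2\eta)\theta$. By Markov's inequality, a high node stays high with probability at most $1-\eta$. So the expected number of batches at this threshold is at most $\sum_{j\ge0}\min\{1,n(1-\eta)^j\}$, which is at most the second factor. $\Box$

**Theorem 1.** On every network of depth $d$, and for all $x,s\ge0$, the mixed policy satisfies
$$\mathbb E[T]\le(xB+R)d,\qquad\mathbb E|S|\le sB,\qquad f(\pi)\ge\bigl(\rho(x,s)-3\eta-1/B\bigr)\mathrm{OPT}.$$
When $s=1$, it has budget $B$.

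*Proof:* The case $x\ge\min\{s,1\}$ is immediate. Otherwise the first bound follows from Lemma 2, and the second from $xB+(1-x)B'\le sB$. By Lemma 1, the ratio is at least $x+(1-x)(1-e^{-B'/B})-3\eta$. Rounding $B'$ down costs at most $1/B$. For $s=1$ we have $B'=B$. $\Box$

## 5. A Matching Lower Bound under Partial Feedback

The hard network is made of gadgets, in each of which a seed covers about a $1/K$ fraction of the targets. A seed can avoid the targets covered by earlier seeds, but only if it is chosen with knowledge of their outcomes. We show that, even in the best case, a policy can do little better than follow one informed chain and then spend the rest of its budget blindly. This gives formula (2).

A single gadget would have $\ln n>B$, which makes the term $R$ in Theorem 1 too large. We therefore use many smaller gadgets, interleaved so that they cannot be played in parallel.

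### 5.1 Network Description

Fix $\eta\in(0,1/4)$ and $d\ge2$, and define the constants
$$L=\lceil1/\eta\rceil,\qquad Q=2L^6,\qquad N=LQ,\qquad m=\lceil4/\eta^2\rceil.$$
For integers $q\ge2$ and $1\le\lambda\le q^{N-1}$, put
$$k=q^{N-1},\qquad K=k+\lambda,\qquad B=qK,\qquad M=\lceil Nkm^2B/\eta\rceil.$$
Note that $B\ge K\ge N\ge1/\eta$.

**Histories.** A *history* is a sequence $w=(C_1,\dots,C_{|w|})$ of $m$-element subsets of $[M]$, with $0\le|w|\le k$. Histories form a tree in which the children of $w$ are the sequences $wC$. A history is a *leaf* if $|w|=k$ and *internal* otherwise. Its *capacity* is $\kappa(w)=K-|w|$. A *port* is a pair $(w,j)$, where $j\in[M]$ if $w$ is internal and $j\in[\lambda]$ if $w$ is a leaf.

**Types.** A random *type* consists of the following independent variables.

- For each internal port $(w,j)$, a bit $\xi_{w,j}$ that equals $0$ with probability $(1-1/\kappa(w))^{1/m}$.
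- For each leaf $w$, a uniform element $\zeta_w$ of $[\lambda]$.

Every type *survives* to the root. It survives to $wC$ if it survives to $w$ and $\xi_{w,j}=0$ for all $j\in C$. By telescoping, it survives to $w$ with probability $\kappa(w)/K$.

The port $(w,j)$ *covers* a type if the type survives to $w$ and $\xi_{w,j}=1$ (or $\zeta_w=j$, when $w$ is a leaf). A leaf port covers a random type with probability $1/K$. For $\kappa\ge2$ we have $1-(1-1/\kappa)^{1/m}\le2/(m\kappa)$. Hence an internal port covers a random type with probability at most $2/(mK)\le1/K$.

**Gadgets.** A gadget has the following nodes and edges.

- There is a node for each port.
- Each internal history $w$ has a *hub* of *rank* $|w|+1$. This hub has an edge of probability $m/M$ to each port $(w,j)$. Let $\tilde J_w\subseteq[M]$ index the live ones.
- Each leaf port $(w,j)$ has a hub of rank $k+j$, with an edge to that port. The history of this hub is $w$.
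- Each hub is the last node of its own directed path with $d-1$ nodes.
- There are $W$ *targets*, each with a fixed type. A port has an edge to every target whose type it covers.

The edges leaving internal hubs are the only random edges in the network.

**Positions and selectors.** There are $q^N$ *cube positions* $i\in[q]^N$, ordered lexicographically. They are followed by $q\lambda$ *tail positions* $(b,j)\in[q]\times[\lambda]$, also ordered lexicographically. This makes $B$ positions in all.

For each $\ell\in[N]$ and $b\in[q]$ we create a gadget $D(\ell,b)$. It *owns* the $k$ cube positions with $i_\ell=b$ and the $\lambda$ tail positions $(b,j)$, and it ranks them $1,\dots,K$ in increasing order. Every position is owned by exactly $N$ of the $Nq$ gadgets. We write $\operatorname{avg}_D$ for the average over all gadgets.

For each position, we create one *selector* node for every way of choosing, in each gadget that owns the position, a hub whose rank equals the rank of the position. The selector has an edge to the first node on the path of each chosen hub. The resulting network is acyclic and has depth $d$.

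**Choice of targets.** Let $n_0$ be the number of nodes other than targets, and put $W=\lceil n_0/\eta^2\rceil$. We choose the $W$ types so that, for every set of ports of a gadget, the fraction of targets covered is within $\eta$ of the probability that a random type is covered. Such a choice exists: by Hoeffding's inequality, independent types fail with probability at most $2^{n_0}\cdot2e^{-2\eta^2W}<1$. Also $n_0\le\eta n$.

### 5.2 Performance Analysis

Theorem 2 rests on four preparatory lemmas. The first shows that a patient policy activates almost everything.

**Lemma 3.** Let $r=q^N$. There is a batch policy $\pi^\circ$ with budget $B$, deadline $rd$, and $f(\pi^\circ)\ge(1-3\eta)n$. Moreover, $\ln n\le r^{1-1/(2N)}$ once $q$ is large enough in terms of $\eta$ and $d$.

*Proof:* The policy keeps a current history in each gadget, starting at the root. It visits the cube positions in order, one every $d$ slots. At each position it seeds the selector that chooses the hubs of the current histories. After seeing $\tilde J_w$, it moves from $w$ to a child $wC$ with $C\subseteq\tilde J_w$ or $C\supseteq\tilde J_w$. In slot $rd$ it seeds, for each tail position, the selector that chooses the corresponding hubs of the current leaves.

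In one gadget, consider the ports $(w,j)$ with $j\in C$ along the chosen path, together with the $\lambda$ ports of its leaf. These ports cover every type. At each step $(m-|\tilde J_w|)_+$ of them stay inactive, which is at most $\sqrt m$ in expectation. So a random type is missed with probability at most $k\sqrt m\cdot2/(mK)\le\eta$. Passing from types to targets, and then to all nodes, costs $2\eta$ more.

There are at most $(k+1)M^{mk}$ histories and at most $BM^{mkN}$ selectors. Hence $\ln n=O_{\eta,d}(q^{N-1}\ln q)$. $\Box$

We next bound the coverage of one gadget. In the following definition, $a$ measures a shortage of seeds and $g$ a shortage of time.

**Definition 3 (Potential).** A *potential* is a function $\Phi:\mathbb R^2\to[0,\infty)$ that is nondecreasing and 1-Lipschitz in each argument and satisfies:

- (P1) $\Phi(a,0)=a_+$.
- (P2) $\Phi(a+1,g+1)\le\Phi(a,g)+1$.
- (P3) $\kappa\,\Phi(\kappa-\sigma_1-\sigma_2,g)\le\Phi(\kappa-\sigma_1,g)\,\Phi(\kappa-\sigma_2,g)$ whenever $\kappa\ge\lambda$, $0\le g\le\kappa-\lambda$ and $\sigma_1,\sigma_2\ge0$.

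By (P1) and (P2),
$$\Phi(\kappa,g)\le\kappa\quad\text{for integers }0\le g\le\kappa. \tag{3}$$

Suppose some hubs of a gadget are declared *fired*, and each fired internal hub $w$ is given a set $J_w\subseteq[M]$ with $|J_w|\le m$. The *open* ports are the ports $(w,j)$ with $j\in J_w$, together with the ports of the fired leaf hubs. A step from $w$ to $wC$ is *informed* if the hub of $w$ is fired and $C\cap J_w\ne\emptyset$.

**Lemma 4.** Suppose $\sigma$ hubs are fired. Let $y$ be the largest number of informed steps on a path from the root to the history of a fired hub, with $y=0$ if $\sigma=0$. For every potential $\Phi$, a random type is covered by no open port with probability at least $\Phi(K-\sigma,k-y)/K$.

*Proof:* Define $\sigma(w)$ and $y(w)$ in the same way for the subtree rooted at $w$, and put $g(w)=\kappa(w)-\lambda-y(w)\ge0$. Let $U(w)$ be the probability that no open port in this subtree covers the type, given that the type survives to $w$. We prove by induction from the leaves that
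$$\kappa(w)U(w)\ge\Phi\bigl(\kappa(w)-\sigma(w),g(w)\bigr). \tag{4}$$
At the root this is the lemma. At a leaf, both sides equal $\lambda-\sigma(w)$.

Let $w$ be internal. Write $\kappa=\kappa(w)$, $g=g(w)$, and $P_{\kappa'}(\sigma)=\Phi(\kappa'-\sigma,g)/\kappa'$. Children $c$ with $\sigma(c)=0$ cover nothing, so we ignore them. Call each remaining child informed or uninformed according to the step that leads to it.

Condition on survival to $w$ and on the bits $\xi_{w,j}$. The subtrees of the children then act independently. The subtree of $c=wC$ misses the type with probability $1$ if some bit indexed by $C$ equals $1$, and with probability $U(c)$ otherwise.

For an informed child, this factor is at least $U(c)$. For an uninformed child, it is an increasing function of bits outside $J_w$. By the inequality of Harris (1960), the mean of a product of nonnegative increasing functions of independent bits is at least the product of their means. Finally, if $w$ is fired, the bits in $J_w$ all vanish with probability at least $1-1/\kappa$. Hence
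$$U(w)\ge\Bigl[\Bigl(1-\frac1\kappa\Bigr)\prod_{c\text{ informed}}U(c)\Bigr]\prod_{c\text{ uninformed}}\frac{1+(\kappa-1)U(c)}{\kappa}, \tag{5}$$
where the bracket is omitted if $w$ is not fired.

*Uninformed children.* Here $g(c)\ge g-1$. By induction and (P2), the factor of $c$ in (5) is at least
$$\frac{1+\Phi(\kappa-1-\sigma(c),g-1)}{\kappa}\ge P_\kappa(\sigma(c)).$$

*Informed children.* Here $y(c)\le y(w)-1$, so $g\le g(c)\le\kappa-1-\lambda$. By induction, $U(c)\ge P_{\kappa-1}(\sigma(c))$. Let $\sigma'$ be the sum of $\sigma(c)$ over the informed children. The product of their $U(c)$ is at least $P_{\kappa-1}(\sigma')$, by (P3), or by (3) if there are none. So the bracket is at least
$$(1-1/\kappa)P_{\kappa-1}(\sigma')=P_\kappa(\sigma'+1).$$

We have bounded (5) below by a product of values of $P_\kappa$ whose arguments sum to $\sigma(w)$. By (P3), or by (3) if the product is empty, $U(w)\ge P_\kappa(\sigma(w))$. This is (4). $\Box$

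The next lemma says that a typical gadget benefits from only a $1/q$ share of the waiting time. Let $\mathcal P$ be a finite set of pairs $(i,\tau)$, where $i$ is a cube position and $\tau$ is an integer called a *round*. A *chain* of gadget $D$ is a sequence of pairs from $\mathcal P$, strictly increasing in both coordinates, whose positions are owned by $D$. Let $c_D$ be the length of a longest chain.

**Lemma 5.** If $\mathcal P$ uses $H$ distinct rounds, then
$$\operatorname{avg}_D\,(c_D-H/q)_+\le\frac{4k+2|\mathcal P|/q}{L}.$$

*Proof:* Split the $N$ coordinates into $L$ consecutive groups of size $Q$. A *level-$j$ cell* is a set of cube positions with prescribed values in the first $j$ groups. For a cell $Y$, let $R_Y$ be the set of rounds paired with some position in $Y$. Let $n_j(\tau)$ count the level-$j$ cells $Y$ with $\tau\in R_Y$.

Fix $j\in[L]$, and let $u$ be the size of a level-$j$ cell. Choose $D=D(\ell,b)$ with $\ell$ uniform in group $j$ and $b$ uniform in $[q]$. Each level-$(j-1)$ cell $X$ has $q^Q$ children at level $j$. The gadget $D$ owns $q^{Q-1}$ of them entirely and owns no position in the others.

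A longest chain of $D$ visits the cells $X$ in order, so it spends pairwise disjoint intervals of rounds $I_X$ in them. It has at most $\min\{u,|R_Y\cap I_X|\}$ terms in a child $Y$ of $X$.

*Heavy cells.* Call a level-$j$ cell $Y$ heavy if $|R_Y|>Lu$. There are at most $|\mathcal P|/(Lu)$ heavy cells, and each is owned with probability $1/q$. They contribute at most $|\mathcal P|/(Lq)$ terms in expectation. Put $R'_Y=\emptyset$ for heavy $Y$, and $R'_Y=R_Y$ otherwise.

*Sampling error.* Fix $X$. Let $F(\tau)$ be the average of $|R'_Y\cap(-\infty,\tau]|$ over all children $Y$, and let $F_D(\tau)$ be the average over those owned by $D$. Both are nondecreasing, with values in $[0,Lu]$.

For a function on $[q]^Q$, the centered conditional means given single coordinates are projections onto mutually orthogonal subspaces. Their variances therefore sum to at most the variance of the function. This gives, for each $\tau$,
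$$\mathbb E\bigl(F_D(\tau)-F(\tau)\bigr)^2\le(Lu)^2/Q.$$

Take the integers from one below the first round up to the last round. Cut them into at most $L^2$ intervals, on each of which $F$ varies by at most $u/L$. By monotonicity, $|F_D-F|$ exceeds its maximum over the at most $2L^2$ endpoints by at most $u/L$. Hence
$$\mathbb E\sup_\tau|F_D(\tau)-F(\tau)|\le\frac uL+\sqrt{\frac{2L^2(Lu)^2}{Q}}=\frac{2u}{L}.$$

An interval is a difference of two prefixes, and $\sum_Xq^{Q-1}u=k$. So, although the $I_X$ depend on $D$, we obtain
$$c_D\le\frac1q\sum_X\sum_{Y\subseteq X}|R_Y\cap I_X|+\mathrm{err}_D,$$
where $\mathrm{err}_D\ge0$ includes the heavy cells and has mean at most $(4k+|\mathcal P|/q)/L$.

*Main term.* A round $\tau$ used by $\mathcal P$ lies in at most one $I_X$. That cell $X$ has at most $1+n_j(\tau)-n_{j-1}(\tau)$ children $Y$ with $\tau\in R_Y$, because each other cell counted by $n_{j-1}(\tau)$ has at least one such child. Summing over the $H$ rounds,
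$$(c_D-H/q)_+\le\frac1q\sum_\tau\bigl(n_j(\tau)-n_{j-1}(\tau)\bigr)+\mathrm{err}_D.$$
Now choose $j$ uniformly from $[L]$, which makes $D$ a uniform gadget. The sum telescopes, and $\sum_\tau n_L(\tau)=|\mathcal P|$. So the first term has mean at most $|\mathcal P|/(Lq)$. $\Box$

We now apply these two lemmas to an arbitrary policy, which may seed any node in any slot. Let $\sigma_D$ be the number of hubs of $D$ that eventually become active. A seed *triggers* a hub if it is a selector choosing that hub, or if it lies on the hub's path. A hub becomes active exactly when it is triggered, and a seed triggers at most $N$ hubs. Therefore
$$\operatorname{avg}_D\sigma_D/K\le|S|/B. \tag{6}$$

**Lemma 6.** For every potential $\Phi$ and every policy with $\mathbb E|S|\le sB$,
$$\frac{f(\pi)}n\le1-\frac1K\,\mathbb E\Bigl[\operatorname{avg}_D\Phi\Bigl(K-\sigma_D,\;k-\frac{T}{qd}\Bigr)\Bigr]+7\eta(1+s).$$

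*Proof:* Declare the triggered hubs fired. For each fired internal hub, take $J_w\subseteq\tilde J_w$ of size $\min\{m,|\tilde J_w|\}$. Let $y_D$ be the value of $y$ in Lemma 4 for gadget $D$. Let $\nu_D$ be the number of seeds placed inside $D$, that is, on its paths, ports or targets. Then $\mathbb E\operatorname{avg}_D\nu_D/K\le s/N\le\eta s$.

*Step 1: coverage beyond the open ports.* Ports and targets that are seeded directly each add at most $1/K$ to the covered fraction of one gadget. Their expected average contribution is at most $\eta s$.

The edges of a hub are not observed before it is triggered, so the event that it is triggered is independent of $\tilde J_w$. A fired hub thus has at most $\sqrt m$ ports in $\tilde J_w\setminus J_w$ in expectation. By (6), these ports contribute at most $2s/\sqrt m\le\eta s$.

Passing from types to targets, and then to all nodes, adds $2\eta$. Lemma 4 now gives
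$$\frac{f(\pi)}n\le1-\frac1K\,\mathbb E\operatorname{avg}_D\Phi(K-\sigma_D,k-y_D)+2\eta+2\eta s. \tag{7}$$

*Step 2: outcomes cannot be guessed.* Call a seed *lucky* if it triggers a hub whose history has a prefix $wC$ such that, in that gadget, $C\cap\tilde J_w\neq\emptyset$ although the edges of hub $w$ were unobserved when the seed was selected.

A seed involves at most $Nk$ prefixes. Given the past, each unobserved one has $C\cap\tilde J_w\ne\emptyset$ with probability at most $m^2/M$. So a seed is lucky with conditional probability at most $\eta/B$. The probability that some seed is lucky is therefore at most $\eta s$.

*Step 3: informed steps take time.* Let $\mathcal P$ contain the pair $(i,\lfloor t/d\rfloor)$ whenever a selector of cube position $i$ is seeded in slot $t$. Then $|\mathcal P|\le|S|$ and $H\le T/d+1$.

Suppose no seed is lucky. Take a path in $D$ with $y_D$ informed steps, and list the hubs from which these steps leave. Discard the at most $\nu_D$ of them that are triggered by a seed inside $D$. For each remaining hub $w$, let $t_w$ be the first slot in which a selector triggers it. The edges of $w$ are unobserved before slot $t_w+d$.

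If $w'$ comes later in the list, its history passes through the informed step leaving $w$. The first selector triggering $w'$ is not lucky, so $t_{w'}\ge t_w+d$. Ranks also increase along the list, and hence so do the positions of these selectors. They therefore form a chain, and
$$y_D\le c_D+\nu_D\le\frac T{qd}+Z_D,\qquad\text{where }Z_D=\frac1q+\nu_D+(c_D-H/q)_+.$$

By Lemma 5, $\mathbb E\operatorname{avg}_DZ_D/K\le\eta+\eta s+\eta(4+2s)$. Since $\Phi$ is nondecreasing and 1-Lipschitz, replacing $y_D$ by $T/(qd)$ in (7) costs at most this amount on the runs with no lucky seed. The other runs cost at most $\eta s$, because all values of $\Phi$ involved lie in $[0,K]$ by (3). The total error is at most $7\eta+6\eta s$. $\Box$

We can now prove the lower bound.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For every $d\ge2$ and all sufficiently large $B$, there is an acyclic network of depth $d$, with $\ln n\le B^{1-c}$ and $\mathrm{OPT}\ge(1-\varepsilon)n$, on which, for all $x,s\ge0$, every policy obeying (1) has
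$$f(\pi)\le\bigl(\rho(x,s)+\varepsilon(1+s)\bigr)n.$$

*Proof:* Take $\eta=\varepsilon/16$, $\lambda=1$ and $c=1/(2N)$. We use
$$\Phi(a,g)=\sup_{z\ge0}e^{-z}(a+zg).$$
This function is nonnegative, nondecreasing and 1-Lipschitz in each argument, and it satisfies (P1). Property (P2) follows from $e^{-z}(1+z)\le1$.

For (P3), observe that $\Phi(\kappa-\sigma,g)=\kappa\,h(x_0,\sigma/\kappa)$ with $x_0=1-g/\kappa\in[0,1]$. We thus need $h(x_0,s_1+s_2)\le h(x_0,s_1)h(x_0,s_2)$. For $x_0=1$ this reads $(1-s_1-s_2)_+\le(1-s_1)_+(1-s_2)_+$, which holds. For $x_0<1$, the function $s'\mapsto-\ln h(x_0,s')$ vanishes at $0$ and has the nondecreasing derivative $1/(1-\min\{s',x_0\})$. It is therefore superadditive.

First let $B=q^N+q$, as in the construction. Lemma 3 gives the claims about $n$ and $\mathrm{OPT}$. Moreover,
$$\frac1K\,\Phi\Bigl(K-\sigma_D,k-\frac T{qd}\Bigr)=h\Bigl(\frac T{Bd}+\frac1K,\frac{\sigma_D}K\Bigr).$$
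By Jensen's inequality, (1) and (6), the mean of this quantity over gadgets and runs is at least $h(x,s)-1/K$. Lemma 6 then yields $f(\pi)/n\le\rho(x,s)+8\eta(1+s)$.

For general large $B$, use the network built for the largest $B_0=q^N+q\le B$, so that $B\le(1+\eta)B_0$. Measured against $B_0$, the parameters $x$ and $s$ grow by a factor of at most $1+\eta$. Since $\rho$ is concave, $\rho(0,0)=0$ and $\rho\le1$, this raises $\rho$ by at most $\eta$. The total error is at most $16\eta(1+s)$. $\Box$

**Corollary 1.** Fix $d\ge2$ and $x,s>0$. Over networks of depth $d$ with $\ln n\le B/\ln^2B$, the best ratio that can be guaranteed subject to (1) tends to $\rho(x,s)$ as $B\to\infty$. For policies with budget $B$ and $x\in(0,1]$, the limit is $1-(1-x)/e$.

*Proof:* On these networks $R=o(B)$ for fixed $\eta$. Apply Theorem 1 with $x-R/B$ in place of $x$, let $B\to\infty$, and then let $\eta\to0$. Conversely, the networks of Theorem 2 belong to this class for large $B$, and $\varepsilon$ is arbitrary. $\Box$

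**Implications.** Raising any guarantee of Yuan and Tang to $1-1/e+\varepsilon$ requires expected delay at least $(e\varepsilon-o(1))Bd$ on some networks, whatever the selection rule and the waiting rule. This applies to their non-uniform cost setting as well, since it contains unit costs.

Formula (2) also gives the exchange rate between time and seeds. In the regime of Corollary 1, ratio $0.9$ needs about $2.30B$ seeds as $x\to0$, about $1.30B$ expected seeds at $x=1/2$, and $B$ seeds at $x\approx0.73$.

## 6. Seeding under a Hard Deadline

The mixed policy saves time only on average. We now require the saving in every run, and we measure it against the deadline of the policy being shortened.

### 6.1 Policy Description

Let $\pi$ be a batch policy with deadline $rd$, so that it has $r+1$ batches. The *gain* of a batch is the expected increase in spread that it causes over the earlier batches. Given an integer $0\le r'\le r$, keep the $r'+1$ batches of largest gain and drop the others.

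The *skipping policy* simulates $\pi$ one batch at a time. It explores from the seeds of the batch through nodes not yet reached in the simulation, assigning states to the outgoing edges of each newly reached node.

1. For a dropped batch, it draws these states with private coins. This uses no seeds and no time.
2. For a kept batch, it actually selects the seeds, waits $d$ slots, and copies the states from the true realization.

### 6.2 Performance Analysis

**Theorem 3.** On every network of depth $d$, if the batch policy $\pi$ has budget $B$ and deadline $rd$, then the skipping policy has budget $B$, deadline $r'd$, and expected spread at least $\frac{r'+1}{r+1}f(\pi)$.

*Proof:* A node newly reached in a kept batch is joined to an actual seed by truly live edges. So it is truly activated, and its outgoing edges are known after the wait. The policy is therefore well defined.

Each edge receives a state at most once, and the choice of the next edge depends only on the simulated past. Hence the simulation has the law of a true run of $\pi$. The nodes newly reached in different kept batches are distinct, so the expected spread is at least the sum of the kept gains. All $r+1$ gains sum to $f(\pi)$. $\Box$

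With $r'=\lfloor(1-\delta)r\rfloor$, the relative loss is at most $\delta+1/(r+1)$. The skipping policy never spends the seeds it saves, yet it is optimal to first order in $\delta$. To show this, we give the network a long tail and use a second potential.

**Lemma 7.** If $0<\mu\le1$ and $0\le\Gamma\le\mu\lambda/4$, then
$$\Phi(a,g)=\max\bigl\{0,\ a,\ \mu a+(1-\mu)\min\{g,\Gamma\}\bigr\}$$
is a potential.

*Proof:* All requirements except (P3) are immediate. Assume $\sigma_1\ge\sigma_2$, and write
$$\sigma=\sigma_1+\sigma_2,\qquad u_i=\Phi(\kappa-\sigma_i,g),\qquad z=\mu(\kappa-\sigma)+(1-\mu)\min\{g,\Gamma\}.$$
Since $u_i\ge(\kappa-\sigma_i)_+$, we have $u_1u_2/\kappa\ge(\kappa-\sigma)_+$. It remains to show $u_1u_2/\kappa\ge z$ when $z>0$.

In that case $\sigma<\kappa+\Gamma/\mu\le5\kappa/4$, so $u_2/\kappa\ge1-\sigma_2/\kappa>1/4$.

- If $u_1\le\mu\kappa$, then $u_1u_2/\kappa\ge u_1(1-\sigma_2/\kappa)\ge u_1-\mu\sigma_2\ge z$.
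- If $u_1>\mu\kappa$, then $u_1u_2/\kappa\ge\mu\kappa/4\ge\Gamma$. It is also at least $\kappa-\sigma$, so it is at least the convex combination $z$. $\Box$

**Theorem 4.** For all $\delta\in(0,1/4]$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For every $d\ge2$ and infinitely many $r$, there are a network of depth $d$ with $\ln n\le r^{1-c}$ and a budget $B\le2r$ such that, among policies with budget $B$:

1. some batch policy with deadline $rd$ has $f\ge(1-\varepsilon)n$;
2. every policy with deadline $(1-\delta)rd$ has $f\le(1-\delta+4\delta^{3/2}+\varepsilon)n$;
3. some policy with expected delay at most $(1-\delta)rd$ has $f\ge(1-\delta/e-\varepsilon)n$.

*Proof:* Use the network of Section 5.1 with $\eta=\varepsilon/16$, $\mu=2\sqrt\delta$, $\lambda=\lceil\mu k\rceil$, and $q$ large. Put $r=q^N=qk$ and $c=1/(2N)$. Lemma 3 gives the size bound and item 1.

For item 2, apply Lemma 7 with $\Gamma=\delta k\le\mu\lambda/4$. The deadline gives $k-T/(qd)\ge\Gamma$, and (6) gives $\operatorname{avg}_D\sigma_D\le K$. So in every run,
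$$\operatorname{avg}_D\Phi\Bigl(K-\sigma_D,k-\frac T{qd}\Bigr)\ge\mu\operatorname{avg}_D(K-\sigma_D)+(1-\mu)\Gamma\ge(1-\mu)\delta k.$$
As $q\to\infty$,
$$\frac{(1-\mu)\delta k}{K}\to\delta\,\frac{1-\mu}{1+\mu}\ge\delta-4\delta^{3/2}.$$
Lemma 6 with $s=1$ now gives item 2.

For item 3, run $\pi^\circ$ with probability $1-\delta-R/r$, and otherwise run Algorithm 1 with $B'=B$. The size bound gives $R=o(r)$. By Lemma 2, the expected delay is at most $(1-\delta)rd$. By Lemmas 1 and 3, the expected spread is at least $(1-(\delta+R/r)/e-6\eta)n$. $\Box$

## 7. Conclusion

For unit costs, fixed depth $d\ge2$ and $\ln n\le B/\ln^2B$, the worst-case tradeoff between expected delay and influence tends to a straight line from $1-1/e$ to $1$. For small savings of time, a hard deadline can cost nearly $e$ times as much influence.

Our lower bounds do not cover depth $1$ or networks of size polynomial in $B$. The exact tradeoff under a hard deadline, beyond its first-order behavior as $\delta\to0$, also remains open.
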